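# How many rules can a self-adaptive fuzzy learning system hold?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-adaptive fuzzy learning (SAFL) system of Gu and Shen sets the widths of its rules from the running variance of the data, and prunes a rule when its average firing strength falls below a threshold. In this paper, the growth of the resulting rule base is determined for every fixed input dimension $L$ and threshold in $(0,1)$, assuming exact arithmetic. On every bounded stream, SAFL holds $O(\log^2k/\log\log k)$ rules after $k$ samples, and on a suitable bounded stream this order is reached infinitely often. For thresholds up to $1/2$, the worst-case constant is found up to a factor exponential in $L$. For independent and identically distributed inputs of finite positive variance, the rule count is bounded in probability. If these inputs are nondegenerate Gaussian, its running maximum is nevertheless almost surely of order $\log\log k$. Without pruning, the worst-case order on bounded streams is $k^{L/(L+2)}\log k$.

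**Keywords:** Evolving fuzzy system; Rule pruning; Streaming data; Space complexity

## 1. Introduction

A model that learns from an endless stream has to live within a memory budget, and the memory use of stream learners is now being benchmarked in its own right [4]. For evolving fuzzy systems (EFSs) [1,14], the decisive quantity is the number of rules, which governs storage, processing time and readability. EFSs control it by pruning rules [2] or merging them [11]. The success of these mechanisms is normally judged by experiment.

The SAFL system [8] combines three design choices:

- Prototypes are observed samples, which are never moved or merged.
- The width of every rule, however old, depends on the current variance of the whole stream.
- Rules are pruned by the lifetime average of their *unnormalised* firing strengths, in place of the normalised *utility* of [2].

These choices interact. Rules do not compete for unnormalised strength, so a rise in variance can widen many old rules until the same samples sustain them all. The complexity analysis in [8] is expressed through rule counts, but gives no bound on them. It is therefore natural to ask how large the rule base can become.

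The closest results come from other areas. Kernel adaptive filters with a fixed kernel keep a finite dictionary on a compact domain [6,13]. That packing argument fails when widths can tend to zero. Lossy Counting [12] discards items whose frequency since insertion is low, and keeps logarithmically many. DenStream [5] has a related logarithmic bound on its micro-clusters. In both, each sample supports only one stored item. For online $k$-means, Liberty et al. [10] bound the number of centres by a product of two logarithms, by adding a logarithmic count over logarithmically many scales.

The counting by age in [12] and the division into scales in [10] are both used below. Combined directly, they give $O(\log^2k)$ for SAFL on bounded streams. This is not the true order, because a large batch of new rules can be preserved only by a large rise in variance. To the author's knowledge, no growth rate has previously been established for the rule base of SAFL.

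The contributions are as follows, with the dimension and the threshold fixed.

1. A bound on the rule count that holds for every stream and gives $O(\log^2k/\log\log k)$ on bounded streams (Theorem 1).
2. A bounded stream that attains this order infinitely often (Theorem 2), with two-sided estimates of the constant (Corollary 1).
3. An almost sure $O(\log\log k)$ bound for independent and identically distributed (i.i.d.) inputs of finite positive variance, which is sharp for nondegenerate Gaussian inputs (Theorem 3).

Section 2 states the problem, and Section 3 derives three structural properties of SAFL. Section 4 proves the theorems. Section 5 examines the role of each ingredient, and Section 6 concludes.

## 2. Problem Statement

Let $x_1,x_2,\ldots\in\mathbb R^L$ be the input stream, and let $\upsilon_k$ be the mean of its first $k$ samples. Put

$$Q_k=\sum_{t\le k}\|x_t-\upsilon_k\|^2=\min_c\sum_{t\le k}\|x_t-c\|^2,\qquad V_k=Q_k/k. \tag{1}$$

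The second expression shows that $Q_k$ is nondecreasing.

A rule $\mathrm R_n$ has a birth time $I_n$, a prototype $p_n=x_{I_n}$ and a cluster $\mathbf C_n$, initially $\{p_n\}$. The mean squared distance of the members of $\mathbf C_n$ from their mean is denoted by $v_n$. The *age* of $\mathrm R_n$ at time $k$ is $k-I_n+1$.

The first sample creates the first rule. Each later sample $x_k$ is processed in three stages [8].

**Stage 1. Firing.** $V_k$ is updated, and every live rule computes

$$\mu_n(x_k)=\exp\left(-\frac{\|x_k-p_n\|^2}{\sigma_n^2}\right),\qquad \sigma_n^2=\frac{V_k+v_n}{2}. \tag{2}$$

**Stage 2. Structure updating.** If every strength is below $e^{-1}$, then $x_k$ creates a new rule. Otherwise $x_k$ joins the cluster of a rule of greatest strength, and the variance, width and strength of that rule are recomputed. The resulting strengths are denoted by $\mu_{n,k}$. Every rule has strength 1 at birth.

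**Stage 3. Pruning.** Given a threshold $M_0\in(0,1)$, the rule $\mathrm R_n$ is removed if

$$\frac1{k-I_n+1}\sum_{t=I_n}^k\mu_{n,t}<M_0. \tag{3}$$

The problem is to determine the growth of $N_k$, the number of rules alive after Stage 3 at time $k$.

**Remark 1.** Eqn. (3) uses the average as defined in [8]. The denominator of its recursive form, Eqn. (19) there, is read as $k-I_n+1$. Ties may be broken arbitrarily. While $V_k=0$, all samples equal $x_1$ and the single rule is given strength 1. The outputs, the consequent parameters and the selection of activated rules have no effect on $N_k$.

The following constants depend only on $L$ and $M_0$:

$$r_0=\sqrt{\ln(2/M_0)},\qquad \Lambda=\min\{L,r_0^2\},\qquad A=(1+2\sqrt\Lambda)^L,$$

$$B=\frac{2^{L+2}A}{M_0},\qquad b=\max_{r\ge0}\ \max\{1,r\}^L\,\frac{e^{-r^2}-M_0}{M_0}>0. \tag{4}$$

Throughout, $y^+=\max\{y,0\}$ and $\log_2^+y=\log_2\max\{y,1\}$.

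## 3. Structural properties of SAFL

### 3.1. Widths and separation

The local variance feeds back into the width, but it cannot make the width run away.

**Lemma 1.** *Every squared width used by $\mathrm R_n$ at time $t$ lies between $V_t/2$ and $W_t=\max_{I_n\le s\le t}V_s$. If $\mathrm R_m$ and $\mathrm R_n$ are alive together and $I_m<I_n$, then $\|p_m-p_n\|^2>V_{I_n}/2$.*

**Proof.** The lower bound on the width is immediate. For the upper bound, it suffices to show that all members of $\mathbf C_n$ at time $t$ satisfy $\|x-p_n\|^2\le W_t$, since this implies $v_n\le W_t$. The claim holds at birth. A sample that joins at time $t$ has strength at least $e^{-1}$, so by induction

$$\|x_t-p_n\|^2\le (V_t+W_{t-1})/2\le W_t.$$

Finally, $\mathrm R_m$ fired below $e^{-1}$ at time $I_n$, when its squared width was at least $V_{I_n}/2$. ∎

### 3.2. Rules of comparable age

The next lemma combines the age counting of [12] with a packing estimate.

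**Lemma 2.** *Consider a family of rules alive at time $t$. Suppose that their prototypes are at mutual distances at least $\rho>0$, and that their widths up to time $t$ have never exceeded $w\ge\rho$. For each $a\ge1$, at most $4A(w/\rho)^L/M_0$ of them have age in $[a,2a)$. For $w=2\rho$, this bound equals $B$.*

**Proof.** By comparing volumes, a ball of radius $rw$ contains at most $(1+2rw/\rho)^L\le(w/\rho)^L(1+2r)^L$ of the prototypes. Hence, for every $x$,

$$\begin{aligned}\sum_n\Big(e^{-\|x-p_n\|^2/w^2}-\frac{M_0}2\Big)^+&=\int_0^{r_0}\#\{n:\|x-p_n\|\le rw\}\,2re^{-r^2}dr\\&\le (w/\rho)^L\int_0^{r_0}(1+2r)^L\,2re^{-r^2}dr.\end{aligned} \tag{5}$$

The last integral is at most $(1+2r_0)^L$. The probability density $2re^{-r^2}$ has $2L$-th moment $L!\le L^L$, so by Minkowski's inequality the integral is also at most $(1+2\sqrt L)^L$. It is therefore at most $A$.

A live rule of age in $[a,2a)$ satisfies $\sum_s(\mu_{n,s}-M_0/2)\ge aM_0/2$, where the sum runs over its life. These lives all lie in one interval of fewer than $2a$ steps. By (5), the total over all such rules is at most $2aA(w/\rho)^L$, and the bound follows. ∎

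### 3.3. A pattern that creates many rules

Both main lower bounds use one finite pattern, called an *excursion*. It visits groups of sites for geometrically decreasing lengths of time.

Let $r$ attain the maximum in (4). Let $Z$ be a maximal subset of the ball $\{\|z\|\le r\}$ that contains $0$ and has mutual distances greater than 1. The closed unit balls around $Z$ cover this ball, so $h=|Z|\ge\max\{1,r\}^L$. Put

$$\theta=\frac{e^{-r^2}+M_0}{2},\qquad q=\frac{\theta}{\theta-M_0}.$$

Since $\ln q\le q-1=2M_0/(e^{-r^2}-M_0)$,

$$h/\ln q\ge b/2. \tag{6}$$

Fix $g\in(\theta,e^{-r^2})$ and an integer $u$ with $gu/(u+1)\ge\theta$, and let $H=h(u+1)$.

An excursion has two integer parameters $m,s_0\ge1$. Choose distinct centres $c_1,\ldots,c_m$ in the grid $(2r+2)\{1,\ldots,\lceil m^{1/L}\rceil\}^L$. The $hm$ points of the sets $c_i+Z$ are the *sites*. Their mutual distances are at least some $d>1$ that does not depend on $m$. Their norms lie between 2 and

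$$\Delta_m=(2r+2)\sqrt L\,\lceil m^{1/L}\rceil+r.$$

Define

$$s_i=s_{i-1}+H+\lceil(q-1)s_{i-1}\rceil,\qquad\text{so that}\quad s_m=O(s_0q^m). \tag{7}$$

The excursion consists of phases $i=m,m-1,\ldots,1$, in this order, and phase $i$ has $s_i-s_{i-1}$ samples. The phase first visits the $h$ sites of $c_i+Z$, beginning with $c_i$, and follows each visit by $u$ copies of $c_i$. All its remaining samples equal $c_i$. The whole excursion has length $s_m-s_0$.

**Lemma 3.** *There is $\eta\in(0,1)$, depending only on $L$ and $M_0$, with the following property. Scale an excursion by $\ell>0$ and translate it arbitrarily. Suppose that, throughout a segment of the stream,*

1. *each sample is within $\eta\ell$ of the corresponding sample of this excursion;*
2. *$|\sqrt{V_t/2}-\ell|\le\eta\ell$;*
3. *every older rule, with the cluster it has when the segment begins, fires below $e^{-1}$.*

*Then the first visit to each site creates a rule, and later visits join that rule. All $hm$ new rules survive the segment and the next $s_0$ steps, whatever samples arrive in those steps.*

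**Proof.** The argument is by induction on time. By hypothesis 3, no older rule absorbs a sample or prevents a birth. As long as the assertion holds, each new cluster lies within $\eta\ell$ of its site. Its variance is then at most $\eta^2\ell^2$, and its width lies in $[(1-\eta)\ell,(1+2\eta)\ell]$. The distance from a sample to a new prototype differs from the distance between their sites by at most $2\eta\ell$.

Since $d>1$ and $g<e^{-r^2}$, a sufficiently small $\eta$ ensures that:

- a sample fires the rule of its own site above $e^{-1}$;
- it fires the rules of all other sites below $e^{-1}$;
- a sample at $c_i$ fires the rules of $c_i+Z$ with strength at least $g$.

The first two facts give the stated births and assignments, provided that the new rules stay alive.

Consider a rule born in phase $i$. Every later sample of this phase that is not at $c_i$ is immediately preceded by $u$ samples at $c_i$, all after the birth. The running average of the rule is therefore at least $gu/(u+1)\ge\theta>M_0$ throughout the phase.

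At the end of the phase, its age $a$ is at least $(q-1)s_{i-1}$. Its total strength is at least

$$\theta a\ge M_0a+(\theta-M_0)(q-1)s_{i-1}=M_0(a+s_{i-1}).$$

It thus survives $s_{i-1}$ more steps, which cover the remaining phases and $s_0$ further steps. ∎

## 4. Rule base size analysis

### 4.1. Upper bound

A constant stream produces one rule. For any other stream, let $k_0$ be the first time with $Q_{k_0}>0$, and put

$$D_k=1+\left\lfloor\log_2\frac{kQ_k}{k_0Q_{k_0}}\right\rfloor.$$

**Theorem 1.** *For every nonconstant stream, every $k\ge k_0$ and every integer $j\ge0$,*

$$N_k\le1+B\left[(2^{jL/2}+1)D_k+\left\lceil\frac{D_k}{j+1}\right\rceil\log_2k\right]. \tag{8}$$

*In particular, every bounded stream satisfies*

$$\limsup_{k\to\infty}\frac{N_k\ln\ln k}{\ln^2k}\le3LB. \tag{9}$$

**Proof.** Divide the times $k_0,\ldots,k$ into the *epochs*

$$E_i=\left\{t:\ 2^{i-1}\le\frac{tQ_t}{k_0Q_{k_0}}<2^i\right\},\qquad i=1,\ldots,D_k.$$

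These are consecutive intervals, some possibly empty. Let $T_i=|E_i|$, taking $E_i$ to be empty for $i>D_k$.

For $s\le t$, both $V_t/V_s$ and $V_s/V_t$ are at most $tQ_t/(sQ_s)$. The variance therefore changes by a factor less than 2 within one epoch, and less than $2^{j+1}$ within $j+1$ consecutive epochs.

Fix a nonempty epoch $E_i$ with last time $t_i$. Let $\mathcal F_i$ be the set of rules born in $E_i$ that are alive at time $k$, and put $\rho^2=\frac12\min_{t\in E_i}V_t$. By Lemma 1, their prototypes are more than $\rho$ apart. Their widths are at most $2\rho$ up to time $t_i$, and at most $2^{1+j/2}\rho$ during the next $j$ epochs. Set

$$U_i=1+T_{i+1}+\cdots+T_{i+j}.$$

The young and old members of $\mathcal F_i$ are now counted at different times.

Members whose age at time $t_i$ is at most $U_i$ are counted at time $t_i+U_i-1\le k$, when the next $j$ epochs have ended. Their ages then all lie in $[U_i,2U_i)$. By Lemma 2, there are at most $2^{jL/2}B$ of them.

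The other members are counted at time $t_i$. Their ages lie in $(U_i,T_i]$, which is covered by at most $1+\log_2^+(T_i/U_i)$ intervals of the form $[a,2a)$. Lemma 2 then gives

$$|\mathcal F_i|\le B\left[2^{jL/2}+1+\log_2^+(T_i/U_i)\right]. \tag{10}$$

The logarithms in (10) telescope. In a block of $j+1$ consecutive indices, let $i_1<\cdots<i_l$ be those with $T_i>U_i$. Then $U_{i_1}\ge T_{i_2},\ \ldots,\ U_{i_{l-1}}\ge T_{i_l}$ and $U_{i_l}\ge1$. The product of the ratios $T_i/U_i$ over these indices is consequently at most $T_{i_1}\le k$.

Each block thus contributes at most $\log_2k$ to the sum of the logarithms, and $\lceil D_k/(j+1)\rceil$ blocks cover all epochs. Only the first rule is born before $k_0$, so summing (10) proves (8).

For a bounded stream, $Q_k=O(k)$, and hence $D_k\le2\log_2k+O(1)$. Take $j=\lfloor L^{-1}\log_2\log_2k\rfloor$, so that $2^{jL/2}\le\sqrt{\log_2k}$. Then (8) gives

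$$N_k\le\left(\frac{2LB}{\ln2}+o(1)\right)\frac{\ln^2k}{\ln\ln k},$$

which implies (9). ∎

**Remark 2.** The same order holds whenever $\|x_k\|$ grows at most polynomially, since $D_k=O(\log k)$ in that case too. SAFL spends $O(L^2)$ memory and at most $O(L^2)$ updating time per rule [8], so Theorem 1 also bounds these costs.

### 4.2. Matching lower bound

**Theorem 2.** *For every $L\ge1$ and $M_0\in(0,1)$, there is a stream in the unit ball of $\mathbb R^L$ such that*

$$\limsup_{k\to\infty}\frac{N_k\ln\ln k}{\ln^2k}\ge\frac{Lb}{20}.$$

The construction first lowers the variance by a long quiet spell. It then repeatedly creates about $\log k$ rules and raises the variance by a power of $\log k$, after which samples at the origin sustain those rules. There is room for about $\log k/\log\log k$ repetitions.

**Proof.** Fix a unit vector $\omega$. Call a finite stream in the unit ball *clean* if it starts with $0$, contains $\omega$, leaves the first rule alive, and every sample that joins a cluster equals the prototype of that cluster. On a clean stream, all local variances vanish, and all rules share the width $\sigma_t=\sqrt{V_t/2}$. A sufficiently long run of zeros followed by $\omega$ is clean.

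It suffices to show that any clean prefix has, for large $K$, a clean extension of length $(1+o(1))K$ that ends with at least $(Lb/20-o(1))\ln^2K/\ln\ln K$ rules. Repeating the extension with rapidly increasing $K$ then gives the required infinite stream. Below, the prefix is fixed and $K\to\infty$.

*Step 1. Construction.* Put

$$s_0=\lceil\sqrt K\rceil,\qquad m=\left\lfloor\frac{2\ln K}{5\ln q}\right\rfloor,\qquad F=\Delta_m^2\ln\ln K,\qquad P=\left\lceil\frac{2s_m}{1-M_0}\right\rceil.$$

By (7), $s_m=O(K^{9/10})$. Also, $\ln F\sim(2/L)\ln\ln K$.

Let $Y_t=\sum_{s\le t}\|x_s\|^2$, and let $Y^{(1)}\ge1$ be its value at the end of the prefix. Let $J$ be the largest integer with $(F+3)^JY^{(1)}\le\sqrt K$. Then

$$J\sim\frac{L\ln K}{4\ln\ln K}. \tag{11}$$

Pad the prefix with zeros up to time $K$, and then perform $J$ rounds. Let $Y^{(i)}$ be the value of $Y_t$ when round $i$ begins, and put $\ell_i=\sqrt{Y^{(i)}/(2K)}$. Round $i$ has three parts:

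- (a) the excursion with parameters $m,s_0$, scaled by $\ell_i$;
- (b) $\lceil FY^{(i)}\rceil$ copies of $\omega$;
- (c) $P$ zeros.

*Step 2. The variance.* All estimates here are uniform over the rounds. Part (a) raises $Y_t$ by at most $s_m\Delta_m^2\ell_i^2=o(Y^{(i)})$. Hence

$$FY^{(i)}\le Y^{(i+1)}\le(F+3)Y^{(i)},$$

and $Y_t\le\sqrt K$ throughout. It follows that each part (b) lasts at most $s_0$ steps, and that excursion samples have norm at most $\Delta_mK^{-1/4}=o(1)$.

The rounds last at most $J(s_m+P)=o(K)$ steps in total, so only $o(K)$ samples are nonzero. By the Cauchy–Schwarz inequality, $t\|\upsilon_t\|^2=o(Y_t)$ for $t\ge K$. Since $Q_t=Y_t-t\|\upsilon_t\|^2$,

$$\frac{V_t}2=(1+o(1))\frac{Y_t}{2K}=O(K^{-1/2})\qquad(t\ge K). \tag{12}$$

*Step 3. Births and cleanness.* The first rule has strength 1 at every zero. It therefore survives the padding, and its average is $1-o(1)$ afterwards. Live prototypes are distinct, so every zero joins this rule.

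Suppose that the stream is clean so far. A copy of $\omega$ joins the live rule with prototype $\omega$, if there is one. Otherwise its distance from every prototype is bounded below independently of $K$, and by (12) it creates a rule.

During part (a) of round $i$, Eqn. (12) gives $\sqrt{V_t/2}=(1+o(1))\ell_i$. The samples have norms between $2\ell_i$ and $o(1)$. Every older prototype is of one of two kinds:

- It is a nonzero point of the prefix, possibly $\omega$. Its distance from these samples is then bounded below, while its width tends to zero.
- It is the origin or a site of an earlier round. Its norm is then at most $\Delta_m\ell_i/\sqrt F=o(\ell_i)$.

In both cases the rule fires below $e^{-1}$, so Lemma 3 applies. Round $i$ creates $hm$ rules that are alive at the end of its part (b), and the stream remains clean.

*Step 4. Survival.* Consider one of these rules. By (3), it stays alive as long as its surplus $\sum_t(\mu_{n,t}-M_0)$ is nonnegative. After part (b) of round $i$, one has $Y_t\ge FY^{(i)}$, and therefore

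$$\|p_n\|^2/\sigma_t^2\le(1+o(1))\Delta_m^2/F=o(1).$$

Each later zero thus gives the rule strength at least $(1+M_0)/2$. Every part (c) raises its surplus by at least $P(1-M_0)/2\ge s_m$. The following parts (a) and (b) last at most $s_m$ steps together, so they lower the surplus by less than $s_m$. The rule therefore survives all remaining rounds.

At the end, at least $Jhm$ rules are alive. By (6) and (11),

$$Jhm\sim\frac{Lh}{10\ln q}\cdot\frac{\ln^2K}{\ln\ln K}\ge\frac{Lb}{20}\cdot\frac{\ln^2K}{\ln\ln K}.\qquad∎$$

Let $\Gamma(L,M_0)$ be the supremum of the left-hand side of (9) over all bounded streams.

**Corollary 1.** *For all $L\ge1$ and $M_0\in(0,1)$, one has $0<\Gamma(L,M_0)<\infty$. If $M_0\le1/2$, then, with $\Lambda=\min\{L,\ln(2/M_0)\}$,*

$$\frac{L}{80M_0}\left(\frac\Lambda7\right)^{L/2}\le\Gamma(L,M_0)\le\frac{12L}{M_0}(36\Lambda)^{L/2}.$$

*For the default value $M_0=0.05$ of [8], one also has $\Gamma\ge\frac L{20}(3/2)^L$.*

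**Proof.** Theorems 1 and 2 give $Lb/20\le\Gamma\le3LB$. If $M_0\le1/2$, then $\Lambda\ge1$, so $B\le4(36\Lambda)^{L/2}/M_0$.

For the lower bound, take $r^2=\Lambda/4$ in (4). Then $e^{-r^2}\ge(M_0/2)^{1/4}\ge\sqrt2M_0$, so

$$e^{-r^2}-M_0\ge e^{-r^2}/4\ge e^{-L/4}/4.$$

Since $4\sqrt e<7$, this gives $b\ge(\Lambda/7)^{L/2}/(4M_0)$. For $M_0=0.05$, take $r=3/2$ and use $e^{-9/4}>0.1$. ∎

**Remark 3.** The quiet spells are necessary. If a bounded stream has $\liminf V_k>0$, then Lemma 1 and packing show that $N_k$ is bounded. It is also bounded when the inputs take finitely many values. Theorem 2 is an asymptotic statement about real-valued inputs, and does not conflict with the moderate rule counts observed in [8].

### 4.3. Independent inputs

**Theorem 3.** *Let the samples be i.i.d. with $V=\mathbb E\|x_1-\mathbb Ex_1\|^2\in(0,\infty)$.*

*(i) The sequence $N_k$ is bounded in probability, and almost surely*

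$$\limsup_{k\to\infty}\frac{N_k}{\ln\ln k}\le\frac B{\ln2}.$$

*(ii) Suppose also that $x_1$ has a density $f$ with $f(x)\ge\exp(-\|x\|^\alpha)$ for some $\alpha>0$ and all large $\|x\|$, as every nondegenerate Gaussian does. Then almost surely*

$$\liminf_{k\to\infty}\frac{\max_{t\le k}N_t}{\ln\ln k}\ge\frac b4.$$

The proof uses the idea of Erdős and Rényi [7] that the longest atypical runs among $k$ samples have length of order $\log k$.

**Proof.** (i) By the strong law of large numbers, $V_t\to V$ almost surely. Let $\tau$ be a finite random time from which $V_t\in[2V/3,4V/3]$. Call a rule *late* if it is born at or after $\tau$. By Lemma 1, live late rules are more than $\rho=\sqrt{V/3}$ apart and have widths at most $2\rho$.

Put $\beta=16/M_0^2$. Choose $\zeta$ so large that $\delta=\mathbb P(\|x_1\|>\zeta)$ satisfies

$$\delta\le M_0/4,\qquad(1-\delta)^\beta\ge e^{-1/4}. \tag{13}$$

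Call a sample *outlying* if its norm exceeds $\zeta$. Call a late rule *far* if $\|p_n\|>\zeta+2\rho r_0$. By packing, the number of live late rules that are not far is at most a constant $C_0$.

A sample that is not outlying fires a far rule below $e^{-r_0^2}=M_0/2$. A live far rule of age $a$ must therefore have seen at least $aM_0/2$ outlying samples. Let $G_k$ be the largest $a\in\{0,\ldots,k\}$ such that at least $aM_0/2$ of $x_{k-a+1},\ldots,x_k$ are outlying. Every far rule alive at time $k$ has age at most $G_k$, so Lemma 2 gives

$$N_k\le\tau+C_0+B(1+\log_2^+G_k). \tag{14}$$

Hoeffding's inequality [9] states that a sum of $a$ independent $[0,1]$-valued variables exceeds its mean by at least $a\epsilon$ with probability at most $e^{-2a\epsilon^2}$. Taking $\epsilon=M_0/4$ and summing over window lengths yields

$$\mathbb P(G_k\ge a)\le C_1e^{-2a/\beta}$$

uniformly in $k$. With (14), this proves boundedness in probability. By the Borel–Cantelli lemma, almost surely

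$$G_k<\beta\ln k\quad\text{for all large }k. \tag{15}$$

Substituting (15) into (14) completes (i).

(ii) For a large integer $\nu$, take the excursion with $s_0=1$ and $m=\lfloor\ln\nu/(2\ln q)\rfloor$. Its length is $O(\sqrt\nu)$. Scale it by $\ell=\sqrt{V/2}$ and translate it by a vector of norm $2\Delta_m\ell$. Its sites then have norms in $[\Delta_m\ell,3\Delta_m\ell]$, where $\Delta_m\to\infty$ and $\Delta_m=O(\ln\nu)$.

Call a block of samples *good* if it begins with $a_\nu=\lceil\beta\ln2^{\nu+1}\rceil$ samples that are not outlying, and then follows this excursion to within $\eta\ell$. By (13) and the density assumption, a given block is good with probability at least

$$(1-\delta)^{a_\nu}\exp\left(-O(\sqrt\nu\,\ln^\alpha\nu)\right)\ge2^{-\nu/2}$$

for large $\nu$. The interval $[2^\nu,2^{\nu+1})$ contains at least $c2^\nu/\nu$ disjoint blocks, for some constant $c>0$. The probability that none is good is at most $\exp(-c2^{\nu/2}/\nu)$, which is summable. Almost surely, therefore, the interval contains a good block for all large $\nu$.

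Fix a realisation for which this holds, together with (15) and $V_t\to V$. For large $\nu$, no far rule is alive just before the excursion of a good block. Indeed, by (15), such a rule would have been born during the preceding $a_\nu$ steps, whose samples are not outlying.

Every live prototype at that moment thus lies in the bounded set

$$\{x_1,\ldots,x_\tau\}\cup\{x:\|x\|\le\zeta+2\rho r_0\}.$$

By Lemma 1, all widths are at most $\sqrt{\sup_tV_t}<\infty$. Since $\Delta_m\to\infty$, hypothesis 3 of Lemma 3 holds for large $\nu$. Hypothesis 2 follows from $V_t\to V$.

Hence $N_t\ge hm$ at some time $t<2^{\nu+1}$. For $k\in[2^{\nu+1},2^{\nu+2})$, one has $hm\sim h\ln\ln k/(2\ln q)$, and (6) finishes the proof. ∎

## 5. Ablation analysis

Three ingredients of the worst-case result are now changed in turn.

### 5.1. Removing pruning

**Proposition 1.** *If Stage 3 is omitted, then $N_k=O(k^{L/(L+2)}\log k)$ on every bounded stream. Some bounded stream attains this order infinitely often.*

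**Proof.** Use the epochs and notation from the proof of Theorem 1, and suppose that $n\ge4^L$ rules are born in $E_i$. By packing, at most $(1+n^{1/L}/4)^L\le n/2$ of their prototypes lie within $\rho n^{1/L}/8$ of $\upsilon_{t_i}$. Hence

$$4\rho^2k\ge Q_{t_i}\ge\rho^2n^{1+2/L}/128.$$

Thus $n=O(k^{L/(L+2)})$. There are $O(\log k)$ epochs, which proves the upper bound.

For the lower bound, take a clean prefix with $Y=\sum_s\|x_s\|^2$ and pad it with zeros up to a large time $K$. Let

$$S=\{z\in\mathbb Z^L:a<\|z\|_\infty\le2a\},\qquad a=\lfloor cK^{1/(L+2)}\rfloor,$$

where $c=c(L)>0$ is small enough that $\sum_{z\in S}\|z\|^2\le K/2$. For $i=0,\ldots,\lfloor\frac1{12}\log_2K\rfloor$ in turn, present the points of $d_iS$, where $d_i=2^i\sqrt{Y/K}$.

All these points have norm $O(K^{-1/12})$. While $d_iS$ is being presented, $Y_t\le Y+\frac23Kd_i^2<2Kd_i^2$, so the common width is below $d_i$. For large $K$, each point of $d_iS$ is at distance at least $d_i$ from all earlier samples. It therefore creates a rule, and the stream remains clean.

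The number of these points is of order $K^{L/(L+2)}\log K$, which is $o(K)$. Repeating the extension with increasing $K$ proves the claim. ∎

### 5.2. Normalising the strengths

Suppose that the strengths in (3) are divided by their sum at each step, as for utility [2]. Each step then distributes a total of 1, so at most $2/M_0$ live rules have age in $[a,2a)$. Consequently,

$$N_k\le\frac2{M_0}(1+\log_2k)$$

on every stream and in every dimension. This is the argument of [12]. By Theorem 2, using unnormalised strengths raises the worst-case rule count by a factor of order at least $\log k/\log\log k$.

### 5.3. Allowing arbitrary growth of the inputs

Let $L=1$ and $M_0\le1/3$, and consider the stream $0,y_1,0,y_2,\ldots$ with $y_i=4^i\,i!$. At time $2i$, Lemma 1 bounds all squared widths by $y_i^2/2$. The sample $y_i$ is at distance at least $3y_i/4$ from every prototype, so it creates a rule.

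At time $2i+1$ with $i\ge2$, one has $Q_{2i+1}\ge y_i^2/2$. The rules at $y_1,\ldots,y_{i-1}$ then fire with strength at least $\exp(-(2i+1)/(4i^2))>2/3$. The strengths of each rule at a point $y_i$ are thus bounded below by the sequence $1,0,0,\frac23,0,\frac23,\ldots$, whose running averages are at least $1/3$. The rule at the origin has average at least $1/2$.

No rule is ever pruned, and $N_k=1+\lfloor k/2\rfloor$. Some restriction on the growth of the inputs is therefore needed for a sublinear bound.

## 6. Conclusion

For fixed dimension and threshold, the worst-case size of the SAFL rule base on bounded streams has order $\log^2k/\log\log k$. Pruning by average firing strength thus turns polynomial growth into polylogarithmic growth, but does not match the logarithmic guarantee of utility. On nondegenerate Gaussian i.i.d. streams, the rule count is bounded in probability while its records grow like $\log\log k$.

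Several questions remain. First, the two bounds in Corollary 1 differ by a factor exponential in $L$, and the exact constant is not determined even for $L=1$. Second, it would be useful to extend Theorem 3 to dependent inputs, such as lagged time series. Finally, the rules accumulated in Theorem 2 are nearly coincident at the final width. Merging rules when the variance rises, in the spirit of [3,11], may restore a logarithmic bound without normalisation. Its effect on prediction accuracy would need separate study.

## References

[1] P. Angelov, D. Filev, An approach to online identification of Takagi-Sugeno fuzzy models, IEEE Trans. Syst. Man Cybern. B 34 (1) (2004) 484–498.

[2] P. Angelov, X. Gu, J. Principe, Autonomous learning multi-model systems from data streams, IEEE Trans. Fuzzy Syst. 26 (4) (2018) 2213–2224.

[3] R. Bhattacharjee, J. Imola, M. Moshkovitz, S. Dasgupta, Online k-means clustering on arbitrary data streams, arXiv:2102.09101.

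[4] S. Buschjäger, N. Gunasekara, H.M. Gomes, Towards stream learning on embedded systems: benchmarking the memory consumption of stream learning methods, arXiv:2608.30923, 2026.

[5] F. Cao, M. Ester, W. Qian, A. Zhou, Density-based clustering over an evolving data stream with noise, in: SIAM International Conference on Data Mining, 2006, pp. 328–339.

[6] Y. Engel, S. Mannor, R. Meir, The kernel recursive least-squares algorithm, IEEE Trans. Signal Process. 52 (8) (2004) 2275–2285.

[7] P. Erdős, A. Rényi, On a new law of large numbers, J. Analyse Math. 23 (1970) 103–111.

[8] X. Gu, Q. Shen, A self-adaptive fuzzy learning system for streaming data prediction, Inf. Sci. 579 (2021) 623–647.

[9] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13–30.

[10] E. Liberty, R. Sriharsha, M. Sviridenko, An algorithm for online k-means clustering, arXiv:1412.5721.

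[11] E. Lughofer, E. Hüllermeier, On-line redundancy elimination in evolving fuzzy regression models using a fuzzy inclusion measure, in: EUSFLAT Conference, 2011.

[12] G.S. Manku, R. Motwani, Approximate frequency counts over data streams, in: International Conference on Very Large Data Bases, 2002, pp. 346–357.

[13] C. Richard, J.C.M. Bermudez, P. Honeine, Online prediction of time series data with kernels, IEEE Trans. Signal Process. 57 (3) (2009) 1058–1067.

[14] I. Škrjanc, J. Iglesias, A. Sanchis, D. Leite, E. Lughofer, F. Gomide, Evolving fuzzy and neuro-fuzzy approaches in clustering, regression, identification, and classification: a survey, Inf. Sci. 490 (2019) 344–368.
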